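\documentclass[12pt, journal, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\BEC}{\mathsf{BEC}}
\newcommand{\BSC}{\mathsf{BSC}}

\begin{document}

\title{A Short Proof of the Extremality Properties of $E_0$ Under the Basic Polarization Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $\rho\geq0$, and evaluate Gallager's function $E_0(\rho)$ with uniform inputs. Alsan proved that when two binary input DMCs with prescribed $E_0(\rho)$ values are combined by a polarization transformation, the extreme values of $E_0(\rho)$ are produced by a pair of BECs and by a pair of BSCs. We give a short, self-contained proof of the whole theorem, including the reversal of the bounds for the plus transformation when $1\leq\rho\leq2$. Both transformations are written as products of independent random variables. The convexity needed for the two cases is then read off two explicit formulas, using the monotonicity of $\sinh a\theta/\sinh b\theta$.
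\end{abstract}

\section{Introduction}
The error probability of good codes on a memoryless channel $W$ decays exponentially at rates below capacity. Gallager's random coding bound \cite{gallager} expresses an achievable exponent through a family of channel parameters $E_0(\rho,W)$. For binary input channels with uniform inputs, this family contains the cut-off rate at $\rho=1$, and its slope at $\rho=0$ is the symmetric capacity. It is therefore natural to ask how $E_0$ responds to the minus and plus transformations from which Ar{\i}kan \cite{arikan} builds polar codes.

For the symmetric capacity, the bounds of information combining \cite{wynerziv,land,sutskover} single out the binary erasure channel (BEC) and the binary symmetric channel (BSC). Alsan \cite{alsan} showed that the same two channels are extremal for $E_0$ at each fixed $\rho\geq0$. Her proof rests on two convexity lemmas, established by separate long computations. The first, for the minus transformation, splits a logarithmic derivative into two factors and controls one of them by a further two-parameter inequality. The second, for the plus transformation, is credited to Telatar and passes through three successive changes of variables.

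Later work gives another route to the plus half. Hirche, Guan, and Tomamichel \cite[Lemma III.1]{hgt} use a change of measure to turn the plus transformation into a minus transformation for Hayashi's conditional R\'enyi entropy, and then invoke a convexity lemma of Hirche \cite[Lemma IV.10]{hirche}. This does not cover the minus half. Rioul and B\'eguinot \cite{rioulbeguinot} reduce convexity statements of this type to the monotonicity of an elasticity. Roullet and Rioul \cite[Sec.~II]{roulletrioul} present that criterion and apply it to the Shannon entropy. They report that \cite{rioulbeguinot} also treats some R\'enyi versions; we know \cite{rioulbeguinot} only through their account, and cannot exclude an overlap with our computations.

In this paper, we prove both halves of Alsan's theorem by one argument. We borrow the change of measure from \cite{hgt}, the elasticity criterion from \cite{rioulbeguinot,roulletrioul}, and the substitution $x=\tanh\theta$ from \cite{alsan,roulletrioul}. Our contribution is to put the two relevant elasticities in the closed forms \eqref{eq:eg} and \eqref{eq:ef}, whose monotonicity can be seen by inspection. These two formulas replace the convexity proofs of \cite{alsan} and the appeal to \cite{hirche}, and the second displays the thresholds $\rho=1$ and $\rho=2$. Everything we use is proved below.

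\subsection{Definitions}
Let $W$ be a binary input discrete memoryless channel (B-DMC), not necessarily symmetric. Outputs that have probability zero under both inputs are discarded. For $\rho\geq0$, we write $p=1+\rho$ and
\begin{equation}\label{eq:K}
E_0(\rho,W)=-\log K(W),\qquad
K(W)=\sum_y\Bigl[\tfrac12W(y|0)^{1/p}+\tfrac12W(y|1)^{1/p}\Bigr]^p .
\end{equation}
We need two even functions on $[-1,1]$,
\begin{equation*}
g(z)=\Bigl[\tfrac12(1+z)^{1/p}+\tfrac12(1-z)^{1/p}\Bigr]^p,\qquad
f(t)=\tfrac12(1+t)^p+\tfrac12(1-t)^p .
\end{equation*}
Define $q(y),m(y)>0$ and $\Delta(y),\tau(y)\in[-1,1]$ by requiring, for $x=0,1$,
\begin{equation}\label{eq:split}
W(y|x)=q(y)\bigl[1+(-1)^x\Delta(y)\bigr],\qquad
W(y|x)^{1/p}=m(y)\bigl[1+(-1)^x\tau(y)\bigr].
\end{equation}
Then $\sum_yq(y)=1$ and $\sum_ym(y)^p=K(W)$. So we may attach two random variables to $W$:
\begin{equation*}
Z=|\Delta(Y)|\ \text{ with }\ Y\sim q,\qquad\qquad
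T=|\tau(Y')|\ \text{ with }\ Y'\sim m^p/K(W).
\end{equation*}
The representation by $Z$ is attributed in \cite{alsan} to Telatar and Ar{\i}kan. The law of $Y'$ is the change of measure of \cite{hgt}.

\begin{lemma}\label{lem:basic}
Every B-DMC satisfies $\Expt[g(Z)]=K(W)$ and $\Expt[f(T)]=1/K(W)$. Both $Z$ and $T$ are constant for a BSC, and both take values in $\{0,1\}$ for a BEC.
\end{lemma}
\begin{IEEEproof}
The term of index $y$ in \eqref{eq:K} equals $q(y)g(\Delta(y))$. Also, $m(y)^pf(\tau(y))=\frac12W(y|0)+\frac12W(y|1)$, which sums to one. The two outputs of a BSC share the same $|\Delta|$ and the same $|\tau|$. For a BEC, these quantities are $0$ at the erasure and $1$ elsewhere.
\end{IEEEproof}

\section{Extremality Results for the Polarization Transformations}

\subsection{Basic Polarization Transformations}
Two B-DMCs $W_1$ and $W_2$ are combined into the channels
\begin{align*}
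W_{1,2}^-(y_1y_2|u)&=\tfrac12\sum_{v\in\{0,1\}}W_1(y_1|u\oplus v)\,W_2(y_2|v),\\
W_{1,2}^+(y_1y_2u|v)&=\tfrac12\,W_1(y_1|u\oplus v)\,W_2(y_2|v).
\end{align*}
The next lemma shows that each transformation multiplies one of our two random variables. The first formula appears in \cite{alsan}, and the second is a form of the chain rule in \cite{hgt}.

\begin{lemma}\label{lem:product}
Let $Z_i,T_i$ be attached to $W_i$, independently for $i=1,2$. Then
\begin{equation*}
K(W_{1,2}^-)=\Expt[g(Z_1Z_2)],\qquad
K(W_{1,2}^+)=K(W_1)K(W_2)\,\Expt[f(T_1T_2)].
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Apply the identity $\frac12\sum_v[1+(-1)^{u\oplus v}a][1+(-1)^vb]=1+(-1)^uab$ to each decomposition in \eqref{eq:split}. With the arguments $y_1,y_2$ suppressed on the right, this gives
\begin{align*}
W_{1,2}^-(y_1y_2|u)&=q_1q_2\bigl[1+(-1)^u\Delta_1\Delta_2\bigr],\\
\tfrac12\sum_vW_{1,2}^+(y_1y_2u|v)^{1/p}&=2^{-1/p}\,m_1m_2\bigl[1+(-1)^u\tau_1\tau_2\bigr].
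\end{align*}
By the first line, $(y_1,y_2)$ contributes $q_1q_2\,g(\Delta_1\Delta_2)$ to $K(W_{1,2}^-)$. Raising the second line to the power $p$ and summing over $u$, we see that $(y_1,y_2)$ contributes $m_1^pm_2^p\,f(\tau_1\tau_2)$ to $K(W_{1,2}^+)$. Now sum over $y_1,y_2$, and recall that $g$ and $f$ are even.
\end{IEEEproof}

\subsection{Extremality for the Basic Channel Transformations}

\begin{theorem}[Alsan \cite{alsan}]\label{thm:main}
Fix $\rho\geq0$ and two B-DMCs $W_1,W_2$. For $i=1,2$, let $\BEC_i$ be a binary erasure channel and $\BSC_i$ a binary symmetric channel with
\begin{equation}\label{eq:match}
E_0(\rho,\BEC_i)=E_0(\rho,W_i)=E_0(\rho,\BSC_i).
\end{equation}
Write $W_{\BEC}^\pm$ for the transforms of the pair $(\BEC_1,\BEC_2)$, and $W_{\BSC}^\pm$ for those of $(\BSC_1,\BSC_2)$. Then
\begin{align}
E_0(\rho,W_{\BEC}^-)&\leq E_0(\rho,W_{1,2}^-)\leq E_0(\rho,W_{\BSC}^-)
&&\text{for all }\rho\geq0,\label{eq:minus}\\
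E_0(\rho,W_{\BSC}^+)&\leq E_0(\rho,W_{1,2}^+)\leq E_0(\rho,W_{\BEC}^+)
&&\text{for }\rho\in[0,1]\cup[2,\infty),\label{eq:plus1}\\
E_0(\rho,W_{\BEC}^+)&\leq E_0(\rho,W_{1,2}^+)\leq E_0(\rho,W_{\BSC}^+)
&&\text{for }\rho\in[1,2].\label{eq:plus2}
\end{align}
\end{theorem}

The proof uses one comparison lemma twice. This lemma joins the Jensen and chord bounds of information combining to the criterion of \cite{rioulbeguinot}, \cite[Lemma 1]{roulletrioul}. For a function $F$, we denote the elasticity of $F'$ by
\begin{equation*}
e_F(x)=\frac{xF''(x)}{F'(x)}.
\end{equation*}

\begin{lemma}\label{lem:compare}
Let $F$ be continuous on $[0,1]$, and twice differentiable on $(0,1)$ with $F'>0$. Let $X_1,X_2\in[0,1]$ and $B_1,B_2\in\{0,1\}$ be independent random variables, and let $c_1,c_2\in[0,1]$ be constants, such that
$\Expt[F(B_i)]=\Expt[F(X_i)]=F(c_i)$ for $i=1,2$. If $e_F$ is non-decreasing on $(0,1)$, then
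\begin{equation*}
\Expt[F(B_1B_2)]\leq\Expt[F(X_1X_2)]\leq F(c_1c_2).
\end{equation*}
If $e_F$ is non-increasing, both inequalities are reversed.
\end{lemma}
\begin{IEEEproof}
Suppose $e_F$ is non-decreasing. For $s\in(0,1]$, define a continuous function $\phi$ on $[F(0),F(1)]$ by $\phi(F(x))=F(sx)$. Its slope at $F(x)$ is $sF'(sx)/F'(x)$, and
\begin{equation*}
x\frac{d}{dx}\ln\frac{F'(sx)}{F'(x)}=e_F(sx)-e_F(x)\leq0 .
\end{equation*}
Hence $\phi$ is concave. The variables $F(X_i)$ and $F(B_i)$ both have mean $F(c_i)$, and $F(B_i)$ takes its values at the endpoints of the domain of $\phi$. Since $\phi$ lies above its chord and obeys Jensen's inequality,
\begin{equation*}
\Expt[F(sB_i)]\leq\Expt[F(sX_i)]\leq F(sc_i).
\end{equation*}
This is also true for $s=0$. We apply it to one factor at a time, conditioning on the other:
\begin{equation*}
\Expt[F(B_1B_2)]\leq\Expt[F(B_1X_2)]\leq\Expt[F(X_1X_2)]\leq\Expt[F(c_1X_2)]\leq F(c_1c_2).
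\end{equation*}
If $e_F$ is non-increasing, then $\phi$ is convex and every inequality is reversed.
\end{IEEEproof}

The hypotheses on $F$ are supplied by the next two lemmas, proved in Appendices A and B.

\begin{lemma}\label{lem:g}
For $\rho>0$, we have $-g'>0$ on $(0,1)$, and $e_{-g}$ is non-decreasing.
\end{lemma}

\begin{lemma}\label{lem:f}
For $\rho>0$, we have $f'>0$ on $(0,1)$. The function $e_f$ is non-decreasing if $\rho\in(0,1]\cup[2,\infty)$, and non-increasing if $\rho\in[1,2]$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
At $\rho=0$ every $E_0$ value is zero, so let $\rho>0$. By \eqref{eq:match} and Lemma~\ref{lem:basic}, the channels $W_i$, $\BEC_i$, and $\BSC_i$ have the same $\Expt[g(Z)]$ and the same $\Expt[f(T)]$. The variables of $\BEC_i$ can thus serve as $B_i$ in Lemma~\ref{lem:compare}, and those of $\BSC_i$ as $c_i$.

Take $F=-g$ and $X_i=Z_i$. Lemmas \ref{lem:product}, \ref{lem:compare}, and \ref{lem:g} give
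\begin{equation*}
K(W_{\BEC}^-)\geq K(W_{1,2}^-)\geq K(W_{\BSC}^-),
\end{equation*}
which is \eqref{eq:minus}. Next take $F=f$ and $X_i=T_i$. The factor $K(W_1)K(W_2)$ is the same for all three pairs of channels, so Lemmas \ref{lem:product}, \ref{lem:compare}, and \ref{lem:f} give
\begin{equation*}
K(W_{\BEC}^+)\leq K(W_{1,2}^+)\leq K(W_{\BSC}^+)
\end{equation*}
for $\rho\in(0,1]\cup[2,\infty)$, and the reverse for $\rho\in[1,2]$. These are \eqref{eq:plus1} and \eqref{eq:plus2}.
\end{IEEEproof}

\subsection{Special $\rho$ Values}

\subsubsection{$\rho=1$ and $\rho=2$}
At these values, \eqref{eq:plus1} and \eqref{eq:plus2} together force equality, as noted in \cite{alsan}. The reason is that $f(t)=1+(2^\rho-1)t^2$, so the expectation in Lemma~\ref{lem:product} factors. With Lemma~\ref{lem:basic}, we obtain
\begin{equation*}
K(W_{1,2}^+)=K(W_1)K(W_2)+\frac{\bigl(1-K(W_1)\bigr)\bigl(1-K(W_2)\bigr)}{2^\rho-1},\qquad\rho\in\{1,2\}.
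\end{equation*}

\subsubsection{$\rho=\infty$, Bhattacharyya parameter}
The range of \eqref{eq:plus1} is written in \cite{alsan} with the endpoint $\infty$ included. In this limit, $K(W)=\sum_y\sqrt{W(y|0)W(y|1)}$. Direct substitution gives $K(W_{1,2}^+)=K(W_1)K(W_2)$, so \eqref{eq:plus1} holds with equality. The proof of \eqref{eq:minus} also goes through, now with $g(z)=\sqrt{1-z^2}$ and $e_{-g}(z)=1/(1-z^2)$.

\section{Conclusions}
As far as $E_0(\rho)$ is concerned, the minus transformation multiplies the variables $Z$ and the plus transformation multiplies the variables $T$. Once this is seen, Theorem~\ref{thm:main} follows from a single comparison lemma and the monotonicity of two explicit functions. The reversal on $[1,2]$ comes from the ratio $\sinh((2-\rho)\theta)/\sinh\rho\theta$, which is identically $1$ at $\rho=1$ and identically $0$ at $\rho=2$.

\section*{Appendices}
Both parts use the following two facts, in which $\theta>0$. First, if $x=\tanh a\theta$ with $a>0$, then $x$ increases from $0$ to $1$ with $\theta$, and
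\begin{equation}\label{eq:tanh}
1\pm x=\frac{e^{\pm a\theta}}{\cosh a\theta},\qquad
x\frac{d}{dx}=\frac{\sinh2a\theta}{2a}\,\frac{d}{d\theta}.
\end{equation}
Second,
\begin{equation}\label{eq:sinh}
\frac{\sinh a\theta}{\sinh b\theta}\ \text{ is non-decreasing in $\theta$ whenever }a\geq b>0 .
\end{equation}
Indeed, its logarithmic derivative is $(a\theta\coth a\theta-b\theta\coth b\theta)/\theta$, and $u\coth u$ increases on $(0,\infty)$ because its derivative is $(\sinh2u-2u)/(2\sinh^2u)$.

\subsection*{Appendix A}
\begin{IEEEproof}[Proof of Lemma \ref{lem:g}]
Put $z=\tanh p\theta$. By \eqref{eq:tanh},
\begin{equation*}
-g'(z)=\left[\frac{(1+z)^{1/p}+(1-z)^{1/p}}{2}\right]^\rho\,
\frac{(1-z)^{-\rho/p}-(1+z)^{-\rho/p}}{2}
=(\cosh\theta)^\rho\sinh\rho\theta>0,
\end{equation*}
as the powers of $\cosh p\theta$ in the two factors cancel. Applying $z\frac{d}{dz}$ to the logarithm gives
\begin{equation}\label{eq:eg}
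e_{-g}(z)=\frac{\rho}{2p}\left[\sinh2p\theta\,\tanh\theta+\frac{\sinh2p\theta}{\sinh\rho\theta}\,\cosh\rho\theta\right].
\end{equation}
Since $2p>\rho$, \eqref{eq:sinh} shows that each term is a product of positive non-decreasing functions of $\theta$.
\end{IEEEproof}

\subsection*{Appendix B}
\begin{IEEEproof}[Proof of Lemma \ref{lem:f}]
Put $t=\tanh\theta$. By \eqref{eq:tanh},
\begin{equation*}
f'(t)=\frac p2\bigl[(1+t)^\rho-(1-t)^\rho\bigr]=p\,(\cosh\theta)^{-\rho}\sinh\rho\theta>0 .
\end{equation*}
Applying $t\frac{d}{dt}$ to the logarithm, and using $\sinh2\theta\tanh\theta=\cosh2\theta-1$, gives
\begin{equation}\label{eq:ef}
e_f(t)=\frac\rho2\,\sinh2\theta\,\bigl(\coth\rho\theta-\tanh\theta\bigr)
=\frac\rho2\left[1+\frac{\sinh((2-\rho)\theta)}{\sinh\rho\theta}\right].
\end{equation}
By \eqref{eq:sinh}, the last ratio is non-decreasing for $\rho\leq1$ and non-increasing for $1\leq\rho<2$. It vanishes for $\rho=2$. For $\rho>2$ it equals $-\sinh((\rho-2)\theta)/\sinh\rho\theta$, which is non-decreasing, again by \eqref{eq:sinh}.
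\end{IEEEproof}

\begin{thebibliography}{10}

\bibitem{gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. New York: Wiley, 1968.

\bibitem{arikan}
E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.

\bibitem{wynerziv}
A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, pp.~769--772, 1973.

\bibitem{land}
I.~Land, S.~Huettinger, P.~A. Hoeher, and J.~B. Huber, ``Bounds on information combining,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~2, pp.~612--619, 2005.

\bibitem{sutskover}
I.~Sutskover, S.~Shamai, and J.~Ziv, ``Extremes of information combining,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1313--1325, 2005.

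\bibitem{alsan}
M.~Alsan, ``Extremality properties for the basic polarization transformations,'' arXiv preprint, Jan. 2013. Journal version: ``Extremal channels of Gallager's $E_0$ under the basic polarization transformations,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~3, pp.~1582--1591, 2014. Our descriptions refer to the preprint.

\bibitem{hgt}
C.~Hirche, X.~Guan, and M.~Tomamichel, ``Chain rules for R\'enyi information combining,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2023, pp.~204--209; arXiv:2305.02589.

\bibitem{hirche}
C.~Hirche, ``R\'enyi bounds on information combining,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020, pp.~2297--2302; arXiv:2004.14408.

\bibitem{rioulbeguinot}
O.~Rioul and J.~B\'eguinot, ``The role of Mrs.\ Gerber's Lemma for evaluating the information leakage of secret sharing schemes,'' in \emph{Information Theory, Probability and Statistical Learning: A Festschrift in Honor of Andrew Barron}. Springer, 2026.

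\bibitem{roulletrioul}
A.~Roullet and O.~Rioul, ``A disproof of the Jog-Anantharam conjecture on Mrs.\ Gerber's Lemma,'' arXiv:2612.21934, 2026.

\end{thebibliography}

\end{document}
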